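\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Competitive Equilibria with Boundedly Unequal Budgets:\\
Nearly Optimal Bundles of Indivisible Items for Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study markets in which agents with additive valuations buy indivisible
items with tokens. Equal budgets need not clear such a market, and we ask how
unequal the budgets have to be. We prove that for every $\eps\in(0,1]$ there
are anonymous item prices, budgets within a factor $O(\eps^{-10})$ of one
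another, and an allocation of all the items, in which every agent receives an
affordable bundle worth at least a $1/(1+\eps)$ fraction of her best
affordable bundle. The factor is independent of the number of agents, the
number of items, and the values. The outcome is an exact competitive
equilibrium once each agent's values for her own items are multiplied by
$1+\eps$. The proof is existential, and it leaves open whether a bounded
factor suffices for $\eps=0$.
\end{abstract}

\section{Introduction}

We consider indivisible items and agents with additive valuations. Each agent
is given a budget of tokens, which are good only for buying items. In a
competitive equilibrium every item has a single price, every agent buys a best
bundle that she can afford, and every item is sold exactly once. Budgets play
several roles in the literature on such markets:

\begin{enumerate}
\item For divisible items, equal budgets give an efficient and envy-free
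allocation \cite{Varian}. Andelman, Feldman, Fiat and Mansour \cite{AFFM} let
the designer choose the budgets, and compute prices and budgets that support
any given Pareto optimal allocation. They propose to study indivisible items,
and to study what is possible when the diversity of the budgets is bounded.

\item For indivisible items, Budish \cite{Budish} keeps the budgets almost
equal and gives up exact market clearing: items may be oversold or left
unsold.

\item Babaioff, Nisan and Talgam-Cohen \cite{BNT} clear the market exactly
with almost equal budgets for two additive agents; see \cite{SH} for markets
with few items. This does not extend to arbitrarily many agents. An
equilibrium with budgets within a factor $1+1/n$ gives each of the $n$ agents
her $1$-out-of-$(n+1)$ maximin share, and Farhat \cite{Farhat} shows that
these shares can be infeasible.

\item Barman, Krishnamurthy and Vaish \cite{BKV} and Barman and Krishnamurthy
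\cite{BK} handle any number of additive agents, with budgets that are balanced
up to the price of an item. One item can cost far more than an entire budget,
so the ratio between these budgets is unbounded.
\end{enumerate}

A market is a convincing way to treat equally entitled agents only if their
budgets are comparable. We therefore combine the two directions proposed in
\cite{AFFM}, and ask whether a market for indivisible items can always be
cleared with an amount of inequality that does not grow with the market. The
answer is yes, if agents tolerate an arbitrarily small fixed relative loss.

\vspace{0.1in}
\noindent{\bf Main result:} For every $\eps\in(0,1]$ and every market with
indivisible items and nonnegative additive valuations, there are item prices,
an allocation of all the items, and budgets within a factor $O(\eps^{-10})$ of
one another, with the following property. Every agent can afford her bundle,
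and she cannot afford to replace any part of it by items worth more than
$1+\eps$ times that part.
\vspace{0.1in}

In particular, every agent has a $1/(1+\eps)$ fraction of the value of her
best affordable bundle. This is the usual notion of an approximately optimal
bundle (see, e.g., \cite{DFHM}). Our condition is stronger. It says that the
equilibrium is exact if each agent overvalues her own items by a factor
$1+\eps$. This is the endowment effect, which was studied for quasi-linear
markets in \cite{BDO,EFF}.

A toy example shows both why a bounded ratio is plausible and where the
difficulty lies:
\begin{itemize}
\item Two agents both value a house at $99$ and a bicycle at $1$, and each
receives one item. If fractions could be bought, the prices and the budgets
would have to be in the ratio $99:1$. With indivisible items, prices and
budgets of $1.01$ and $1$ suffice. The house only has to be out of reach.
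\item Now there are $k$ houses, each much better than the previous one, and
every house owner also has a bicycle of price $1$. An owner could give up her
bicycle in order to move up. So each house must cost $1$ more than the
previous one, and the budgets grow linearly with $k$.
\end{itemize}
Thus one cannot simply cap the high prices. Most house owners have to give up
their small items. This lowers the prices of the small items, which tempts
some owners to give up their houses, and then other agents have to move in.
Our proof settles all these choices at once, by maximizing a single potential.
The potential is the objective of the spending-restricted market of Cole and
Gkatzelis \cite{CG}, in the form given by Cole et al.\ \cite{CDG} after
Shmyrev \cite{Shmyrev}, minus three kinds of small fees. The fees and their
analysis are the new ingredient. The final rounding is that of Shmoys and
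Tardos \cite{ST}.

To summarize, the earlier guarantees for arbitrarily many agents either
violate the supply or leave the budget ratio unbounded. As far as we know,
ours is the first to combine exact clearing, an arbitrarily small loss for the
agents, and a budget ratio that is independent of the market. Unlike
\cite{AFFM}, we choose the allocation along with the prices, and we do not
give a polynomial time algorithm.

\subsection{Roadmap for this paper}

Section~\ref{sec:model} gives the definitions and states the main theorem.
Section~\ref{sec:proof} proves it, starting with an overview.
Section~\ref{sec:more} derives exact equilibria from the theorem and shows
that it fails for subadditive valuations. Open problems appear in
Section~\ref{sec:discussion}.

\section{Model and Problem}
\label{sec:model}

There are $n$ agents and a set $I$ of $m$ indivisible items. Agent $i$ has
value $v_{ij}\ge0$ for item $j$, and $v_i(S)=\sum_{j\in S}v_{ij}$. An
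allocation $X=(X_1,\dots,X_n)$ is a partition of $I$ into possibly empty
bundles. Item $j$ has a price $p_j\ge0$, and $p(S)=\sum_{j\in S}p_j$. Agent
$i$ has a budget $b_i>0$.

\begin{definition}\label{def:eq}
A triple $(X,p,b)$ is an {\em $\eps$-equilibrium} if for every agent $i$ we
have $p(X_i)\le b_i$ and
\[
v_i(Y\setminus X_i)\le(1+\eps)\,v_i(X_i\setminus Y)
\qquad\text{for all $Y\subseteq I$ with $p(Y)\le b_i$.}
\]
A $0$-equilibrium is a {\em competitive equilibrium}.
\end{definition}

Adding $v_i(X_i\cap Y)$ to both sides shows that $v_i(Y)\le(1+\eps)v_i(X_i)$
for every affordable $Y$.

\subsection{Main problem}

The {\em diversity} of the budgets is $\max_i b_i/\min_i b_i$. We seek a bound
on the diversity that holds in all markets.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, every market with indivisible items and nonnegative
additive valuations has an $\eps$-equilibrium of diversity $O(\eps^{-10})$,
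where the implied constant is absolute.
\end{theorem}

\begin{lemma}\label{lem:reduce}
It suffices to prove Theorem~\ref{thm:main} when $m\ge n$ and all values are
positive.
\end{lemma}

\begin{proof}
If $m<n$, let $b_i=2-i/n$. Agents $1,\dots,m$ in turn take a favorite
remaining item, and the item taken by $i$ is priced at $b_i$. Nobody can
afford two items, or an item taken before her turn. This is a competitive
equilibrium of diversity less than $2$.

If some values are zero, add $z>0$ to all values, take an $\eps$-equilibrium,
and let $z\to0$. Along a subsequence, the allocation and each agent's family
of affordable bundles are constant. The inequalities of
Definition~\ref{def:eq} pass to the limit, so any member of the subsequence is
an $\eps$-equilibrium of the original market.
\end{proof}

\section{Pricing and Budgets of Bounded Diversity}
\label{sec:proof}

\subsection{Overview}

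We begin with a fractional market in which every agent spends about one unit
of money and every item receives at most one unit. The dual variables of such
a market give {\em virtual prices}, at which every agent spends only on her
best buys. Rounding it faces two obstacles. An agent who spends almost
everything on expensive items may lose them and be left with almost nothing.
And an agent who wins a very expensive item may also win cheap ones, as in the
toy example.

We remove both obstacles by charging fees (Section~\ref{sec:plans}). Spending
on an item requires either that the item be {\em open} or that the agent be
{\em licensed}, and each of these costs a fee. A third fee grows with the
range of the values on which an agent spends.

In Section~\ref{sec:reroute} we show that any $d\le1/2$ units of spending can
be rerouted at a cost of $O(d)$, however large the market is. Hence a fee is
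paid only if a substantial amount of money depends on it, and all ranges are
bounded.

The fees might hide bargains from the agents. In Section~\ref{sec:virtual} we
show that they hide very little. By the integrality of the matching polytope,
a hidden bargain could be exploited with a fixed amount of money, and the gain
would exceed the fees. So approximate virtual prices still exist.

Finally we round (Section~\ref{sec:round}), and pass the virtual prices
through a bounded concave function (Section~\ref{sec:compress}).

Throughout, $m\ge n$ and all values are positive. We fix $\delta\in(0,1/100]$,
to be chosen at the end, and set
\[
q_0=\frac{\delta}{5},\quad L=3+\ln\frac1{q_0},\quad f=\delta q_0,\quad
\beta=\frac{\delta f}{4},\quad \theta=\frac{\beta}{5},\quad
f'=\frac{\delta\theta}{16},\quad \kappa=\frac{\delta f'}{L}.
\]

\subsection{Spending plans and fees}
\label{sec:plans}

\begin{definition}
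A {\em plan} consists of a set $K$ of licensed agents, a set $O$ of open
items, and spendings $y_{ij}\ge0$ such that:
\begin{itemize}
\item every item $j$ receives $q_j=\sum_i y_{ij}\le1$;
\item every licensed agent spends $1+\kappa$;
\item every unlicensed agent spends $1$, all of it on open items.
\end{itemize}
\end{definition}

The {\em support} of agent $i$ is $\{j:y_{ij}>0\}$. Let $s_i$ and $t_i$ be the
minimum and the maximum of $\ln v_{ij}$ over her support. Her {\em score} and
her {\em fee} are
\[
c_i=\sum_{j:\,y_{ij}>0}y_{ij}\ln\frac{v_{ij}}{q_j},\qquad
\varphi_i=\begin{cases}
\kappa(t_i-s_i), & i\notin K,\\
\beta+\kappa\,\hat t_i, & i\in K,
\end{cases}
\]
where $\hat t_i=\max\{t_i,\ c_i/(1+\kappa)-3\}$. An open item $j$ pays the fee
$\delta(1-2q_j)$, which may be negative. The {\em potential} of the plan is
\[
\Phi=\sum_i(c_i-\varphi_i)-\sum_{j\in O}\delta(1-2q_j).
\]
As a function of $c_i$, the fee $\varphi_i$ is $\kappa$-Lipschitz. Hence
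replacing the scores by lower bounds, also inside the fees, gives a lower
bound on $\Phi$. Multiplying the values of one agent by a positive constant
adds the same number to the potential of every plan.

A plan exists because $m\ge n$. For fixed $K$ and $O$ the plans form a compact
set, the scores are continuous, and $t_i$ and $-s_i$ are lower semicontinuous.
So $\Phi$ attains its maximum. {\em From now on, $(K,O,y)$ is a plan of
maximum potential.}

An item is {\em heavy} if $q_j>1/2$, and {\em light} otherwise. If $q_j>0$,
the {\em rate} of $j$ for $i$ is $\ell_{ij}=\ln(v_{ij}/q_j)$. Let $\lambda_i$
be the amount that $i$ spends on light items. If $\lambda_i>0$, let
$h_i=\sum_{j\text{ light}}y_{ij}\ell_{ij}/\lambda_i$ be the average rate of
this spending.

\begin{lemma}\label{lem:first}
Let $g$ be in the support of $i$ and let $j$ be light. Suppose that $j$ is in
the support of $i$, or that $i\in K$ and $\ln v_{ij}\le\hat t_i$. Then $q_j>0$
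and $\ell_{ij}\le\ell_{ig}+3\delta$.
\end{lemma}

\begin{proof}
Let $i$ move a small amount $z$ from $g$ to $j$. The result is a plan. If the
score of agent $k$ changes by $\Delta c_k$, her fee rises by at most
$\kappa|\Delta c_k|$. The item fees rise by at most $2\delta z$. Therefore
$\sum_k\Delta c_k\le\kappa\sum_k|\Delta c_k|+2\delta z$.

If $q_j=0$, the term $z\ln(1/z)$ in $\Delta c_i$ dominates all the others as
$z\to0$, a contradiction. Otherwise, up to $o(z)$, we have
$\sum_k\Delta c_k=z(\ell_{ij}-\ell_{ig})$ and
$\sum_k|\Delta c_k|\le z(|\ell_{ij}-\ell_{ig}|+2)$. So
$\ell_{ij}-\ell_{ig}\le(2\delta+2\kappa)/(1-\kappa)\le3\delta$.
\end{proof}

Thus, if $\lambda_i>0$, all rates in the support of $i$ are at least
$h_i-3\delta$, and the light ones are at most $h_i+3\delta$. A heavy item has
$\ell_{ij}\le\ln v_{ij}+\ln2$, and a licensed agent with no heavy item in her
support has $c_i/(1+\kappa)=h_i$. It follows that for all $j$ in the support
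of $i$,
\begin{align}
\ell_{ij}&\le t_i+1 &&\text{if the support of $i$ contains a heavy item,}
\label{eq:heavyrate}\\
\ell_{ij}&\le\hat t_i+4 &&\text{if $i\in K$.}\label{eq:licrate}
\end{align}

\begin{lemma}\label{lem:basic}
Every heavy item is open, and every licensed agent has $\lambda_i>\kappa$.
\end{lemma}

\begin{proof}
Opening a heavy item increases $\Phi$. Suppose that $i\in K$ and
$\lambda_i\le\kappa$. Keep the one unit of her heavy spending that has the
highest rates, cancel the remaining $\kappa$, and revoke her license. Let $s$
be the least $\ln v_{ij}$ that she keeps. By Lemma~\ref{lem:first}, the
cancelled spending had rate at most $s+1$. No $q_j$ increases, so her score
falls by at most $\kappa(s+1)$ and no other score falls. Her fee changes from
at least $\beta+\kappa t_i$ to at most $\kappa(t_i-s)$. So $\Phi$ increases by
at least $\beta-\kappa-2\delta\kappa>0$, a contradiction.
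\end{proof}

We will estimate larger changes as follows. Suppose that $y$ is replaced by
$y+D\ge0$, where $D$ involves only items with $q_j>0$. For these items let
$\eta_j=\sum_iD_{ij}$ and $u_j=\eta_j/q_j\ge-1$, and put
$\chi=\sum_j\eta_j^2/q_j$. Since $\ln(1+u)\le u$, the new score of $i$ is at
least her {\em estimated score}
\[
\tilde c_i=\sum_j(y_{ij}+D_{ij})(\ell_{ij}-u_j).
\]
Summing over the agents gives
\begin{equation}\label{eq:estimate}
\sum_i(\tilde c_i-c_i)=\sum_{i,j}D_{ij}\ell_{ij}-\sum_j\eta_j-\chi .
\end{equation}
When we use estimated scores, we compute the new fees from them too. We will
use the following observation twice.
\begin{quote}
$(*)$ If an agent has a heavy item in her support under $y$, keeps her license
status, and does not enlarge her support, then her fee does not rise.
\end{quote}
This is clear if $i\notin K$. If $i\in K$, then \eqref{eq:heavyrate} gives
$\tilde c_i/(1+\kappa)\le t_i+2$, so her new fee is at most
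$\beta+\kappa t_i$.

\subsection{Rerouting money}
\label{sec:reroute}

We use assignments of agents to {\em options}. The options include the heavy
items, each of which can be given to at most one agent. The other options have
no capacity constraint. The {\em load} of an option is the number of agents
assigned to it. By the integrality of the bipartite matching polytope, every
fractional assignment is the mean of a random assignment.

Given two assignments $Z$ and $Z'$, draw an arc from agent $i$ to agent $k$ if
$Z'(i)=Z(k)$ is a heavy item. All in-degrees and out-degrees are at most one,
so the components are paths and cycles. We call them {\em chains}. To
{\em switch} a chain is to replace $Z$ by $Z'$ on its agents. Switching any
set of chains gives an assignment, which still uses every heavy item used by
both $Z$ and $Z'$. Switching one chain either changes no load, or raises one
load by $1$ and lowers another by $1$.

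In this subsection the options are the items. For $i\in K$ and light $j$ let
$w_{ij}=\kappa y_{ij}/\lambda_i$, and let $w_{ij}=0$ otherwise. By
Lemma~\ref{lem:basic}, $y^\circ=y-w$ is a fractional assignment.

\begin{lemma}\label{lem:reroute}
Let $F$ be a set of agent-item pairs on which $y^\circ$ has total mass
$d\le1/2$. There is a matrix $D$ with zero row sums, vanishing wherever $y$
does, such that:
\begin{enumerate}
\item $y^\circ+D$ is nonnegative and vanishes on $F$;
\item $(K,O,y+D)$ is a plan, and $|\eta_j|\le q_j$ for all $j$;
\item $\sum_i(\tilde c_i-c_i)$, minus the total increase in those agent and
item fees that rise, is at least $-4d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be a random assignment with mean $y^\circ$. It uses a pair of $F$ with
probability at most $d$. Let $Z'$ be an independent copy, conditioned on
avoiding $F$. Obtain $Z''$ from $Z$ by switching every chain on which $Z$ uses
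a pair of $F$, and set $D=\mathbb E[Z''-Z]$. Part 1 is immediate.

The expected number of switched chains is at most $d$, so $\|\eta\|_1\le2d$.
The expected load of $j$ in $Z'$ is at most $2q_j$, so by independence
$\eta_j\le d\cdot2q_j\le q_j$. Hence light items still receive at most $1$.
So do heavy items, since $Z''$ is an assignment and $w$ vanishes on them. This
proves part 2, and shows that $\chi\le\|\eta\|_1\le2d$.

Let $N$ be the set of agents with no heavy item in their support. Each of them
forms a chain by herself, so together they move at most $d$ units of money. By
Lemma~\ref{lem:first},
\begin{equation}\label{eq:N}
\sum_{i\in N}\Big|\sum_jD_{ij}\ell_{ij}\Big|\le3\delta d .
\end{equation}

We bound the linear term of \eqref{eq:estimate} by moving in the opposite
direction. An item with $q_j=1$ is always used by both $Z$ and $Z'$, so it has
$\eta_j=0$. Hence, for small $z>0$, $y-zD$ gives a plan with the same supports
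as $y$. Up to $o(z)$, its total score changes by $-z\sum D_{ij}\ell_{ij}$. The
fees of the agents outside $N$ do not change, by \eqref{eq:heavyrate}. Those
of the agents in $N$ change by at most
$\kappa z(3\delta d+\|\eta\|_1)\le3\kappa dz$ in total, and the item fees by
at most $4\delta dz$. Optimality gives
$\sum D_{ij}\ell_{ij}\ge-(3\kappa+4\delta)d\ge-d$.

Now return to $y+D$. By \eqref{eq:estimate}, $\sum_i(\tilde c_i-c_i)\ge-3d$.
By $(*)$, the only agent fees that can rise are in $N$. By \eqref{eq:N}, they
rise by at most $\kappa(3\delta d+\sum_j(q_j+\eta_j)|u_j|)\le5\kappa d$. The
item fees rise by at most $4\delta d$. Part 3 follows.
\end{proof}

Since our plan is optimal, such a rerouting cannot save more than $4d$ in
fees. We first apply this to a license.

\begin{lemma}\label{lem:revoke}
Let $i\in K$, and let $J$ be a set of open items in her support with
$\sum_{j\in J}y^\circ_{ij}\ge1-d$, where $d\le1/2$. Let
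$s=\min_{j\in J}\ln v_{ij}$. Then $\beta+\kappa(s-h_i-2)\le4d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reroute} to $F=\{(i,j):j\notin J\}$. Then cancel the
spending $w_{ij}$ of agent $i$ and revoke her license. Cancelling only lowers
the amounts that items receive. So the other estimated scores remain lower
bounds, and her score is at least
\[
\tilde c_i-\sum_jw_{ij}(\ell_{ij}-u_j)\ge\tilde c_i-\kappa(h_i+1).
\]
The item fees rise by at most a further $2\delta\kappa\le\kappa$. Her fee was
at least $\beta+\kappa t_i$ and is now at most $\kappa(t_i-s)$. In total,
$\Phi$ changes by at least $-4d+\beta+\kappa(s-h_i-2)$, which cannot be
positive.
\end{proof}

\begin{proposition}\label{prop:thick}
The optimal plan has the following properties.
\begin{enumerate}
\item Every open item has $q_j\ge q_0$.
\item Every unlicensed agent has $t_i-s_i\le4/\kappa$.
\item Every licensed agent has $\lambda_i\ge\theta$ and $t_i\le h_i+5/\kappa$.
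\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $j$ be open and light. Reroute the spending of the unlicensed agents on
$j$, which has mass at most $q_j$, and then close $j$. The item now receives
at most $2q_j$, so closing it saves at least $\delta(1-4q_j)$. Hence
$\delta(1-4q_j)\le4q_j$, and $q_j\ge\delta/5$.

2. Split the support of $i$ according to whether $\ln v_{ij}>(s_i+t_i)/2$, and
reroute a part of mass at most $1/2$. This saves at least
$\kappa(t_i-s_i)/2$, which is therefore at most $2$.

3. Suppose that $\lambda_i<\theta$. All heavy items are open, so
Lemma~\ref{lem:revoke} applies to the set of all open items in her support,
with $d=\theta$. By part 1, $s\ge h_i-3\delta+\ln q_0\ge h_i+2-L$. We get
$\beta-\kappa L\le4\theta$, that is, $\kappa L\ge\theta$, which is false.

Next let $\tau=h_i+3/\kappa$, and let $J$ consist of the items in her support
with rate above $\tau$. They are heavy, hence open, and they have
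$\ln v_{ij}\ge\tau-1$. If $\sum_{j\in J}y^\circ_{ij}\ge1/2$, then
Lemma~\ref{lem:revoke} gives $3-3\kappa\le2$, which is false. So we can
reroute her spending on $J$. Her remaining items have
$\ln v_{ij}\le\ell_{ij}\le\tau$, so her new fee is at most $\beta+\kappa\tau$.
Hence $\kappa(t_i-\tau)\le2$.
\end{proof}

\subsection{Virtual prices}
\label{sec:virtual}

The {\em window} of agent $i$ is $[s_i,t_i]$ if $i\notin K$, and
$(-\infty,\hat t_i]$ if $i\in K$. Let $\dist_i(a)$ be the distance of a real
number $a$ from her window.

We also need the best rate at which $i$ could spend an additional $2f$ on
light items. Define $\rho_i$ and $\zeta_{ij}$ by
\begin{equation}\label{eq:rho}
\zeta_{ij}=\max\{0,\ v_{ij}e^{-\rho_i}-q_j\}\quad(j\text{ light}),
\qquad\sum_{j\text{ light}}\zeta_{ij}=2f .
\end{equation}
If $\zeta_{ij}>0$ then $v_{ij}/(q_j+\zeta_{ij})=e^{\rho_i}$, and so
$\ln v_{ij}\le\rho_i$. If there are no light items, everything that concerns
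$\rho_i$ below is omitted.

\begin{proposition}\label{prop:virtual}
After multiplying each agent's values by a suitable positive constant, there
are virtual prices $\pi_j$, with $\pi_j=q_j$ if $q_j<1$ and $\pi_j\ge1$ if
$q_j=1$, such that for every agent $i$:
\begin{enumerate}
\item $|\ln(v_{ij}/\pi_j)|\le6\delta$ for all $j$ in her support, and
$|h_i|\le3\delta$ if $\lambda_i>0$;
\item $\ln(v_{ij}/\pi_j)\le13\delta+\delta\dist_i(\ln v_{ij})$ for all heavy
$j$;
\item $\rho_i\le10\delta+\delta\dist_i(\rho_i)$.
\end{enumerate}
\end{proposition}

The virtual prices will come from the dual of an assignment problem, in which
agent $i$ has the following options:
\begin{itemize}
\item every heavy item $j$, with rate $\ell_{ij}$;
\item if $\lambda_i>0$, a private {\em old option} with rate $h_i$, which
stands for her present light spending;
\item a private {\em fresh option} with rate $\rho_i$.
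\end{itemize}
An agent-option pair is {\em current} if the option is a heavy item in the
agent's support or her old option. Otherwise it is {\em new}. The distance
$d_a$ of a new pair $a$ of agent $i$ is $\dist_i(\ln v_{ij})$ for a heavy item
$j$, and $\dist_i(\rho_i)$ for the fresh option.

Let $x$ be the fractional assignment that agrees with $y$ on the heavy items
and puts the rest of each agent, which is at most $\lambda_i$, on her old
option. It is positive exactly on the current pairs.

A change in $x$ on heavy items and old options is {\em realized} by a change
$D$ in $y$. On heavy items we make the same change. A change of $z$ on the old
option of $i$ becomes $D_{ij}=zy_{ij}/\lambda_i$ for light $j$. Then
$\sum D_{ij}\ell_{ij}$ is the change in total rate, and $\|\eta\|_1$ is at
most the $\ell_1$-norm of the change in the loads.

\begin{lemma}\label{lem:current}
One can give every option an offset in $[-3\delta,3\delta]$ so that, if the
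weight of a pair is its rate plus the offset of its option, then $x$ has
maximum weight among the fractional assignments that use only current pairs.
\end{lemma}

\begin{proof}
Let $x'$ use only current pairs, and let $D$ realize $x'-x$. For small $z>0$,
$y+zD$ gives a plan with the same supports as $y$. Agents with a heavy item in
their support keep their fees, by \eqref{eq:heavyrate}. Every other agent has
only one current pair and keeps her spending, so the fees of these agents
change by at most $\kappa z\|\eta\|_1+o(z)$ in total. The item fees change by
at most $2\delta z\|\eta\|_1$. By optimality,
\[
\operatorname{rate}(x')-\operatorname{rate}(x)
\le3\delta\,\|\operatorname{load}(x')-\operatorname{load}(x)\|_1 .
\]
Equivalently, with $\gamma$ ranging over the vectors of offsets,
\[
\max_{x'}\ \min_{\|\gamma\|_\infty\le3\delta}
\Big[\operatorname{rate}(x')-\operatorname{rate}(x)
+\gamma\cdot\big(\operatorname{load}(x')-\operatorname{load}(x)\big)\Big]\le0 .
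\]
The minimax theorem gives a single $\gamma$ that works for all $x'$.
\end{proof}

Define the weight of a new pair $a$ to be its rate, plus the offset of its
option, minus a penalty $\delta(10+d_a)$. The next lemma is the core of the
proof.

\begin{lemma}\label{lem:core}
The fractional assignment $x$ has maximum weight among all fractional
assignments.
\end{lemma}

\begin{proof}
Suppose not. Among the assignments that weigh more than $x$, let $Z^*$ have
the fewest new pairs, and let $E\ne\emptyset$ be its set of new pairs. Let $Z$
be a random assignment with mean $x$. By Lemma~\ref{lem:current}, every
realization of $Z$ has the same weight as $x$. So for each realization there
is a single chain of $Z$ and $Z^*$ whose switch increases the weight. Let
$Z''$ be the result. Its new pairs lie in $E$, so by the choice of $Z^*$ it
contains {\em all} of $E$. Since at most two loads change,
\begin{equation}\label{eq:gain}
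\operatorname{rate}(Z'')-\operatorname{rate}(Z)
\ge\delta\sum_{a\in E}(10+d_a)-6\delta\ge\delta\sum_{a\in E}(4+d_a).
\end{equation}
If $E$ uses a fresh option, then that option is always the only one whose load
rises. In particular, $E$ uses at most one fresh option.

\medskip\noindent{\em The new plan.}
Let $z=f$ if $E$ uses a fresh option, and $z=f'$ otherwise. Let $D$ realize
the change $z\,\mathbb E[Z''-Z]$ on the heavy items and the old options. If
$E$ uses the fresh option of agent $i$, then she also spends amounts
$\zeta'_j$ on the light items, in proportion to $\zeta_{ij}$. Their total is
$f$ if she is licensed. Otherwise their total is $f+\kappa$, and she obtains a
license. In both cases $\zeta'_j\le\zeta_{ij}$. Put $\zeta'=0$ if no fresh
option is used. The result is a plan, because $x+z\,\mathbb E[Z''-Z]$ is a
fractional assignment, heavy items are open, and a light item gains at most
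$2f$.

\medskip\noindent{\em The quadratic term.}
Suppose that no fresh option is used. A unit change in the load of a heavy
item has $\chi\le2$. A unit change in the load of the old option of $k$ has
$\chi=\sum_{j\text{ light}}y_{kj}^2/(\lambda_k^2q_j)$. By
Proposition~\ref{prop:thick}, this is at most $1/\lambda_k\le1/\theta$ if
$k\in K$, and at most $1/q_0\le1/\theta$ otherwise. A switch changes at most
two loads, and $\chi$ is a convex quadratic form. Hence
$\chi\le4z^2/\theta=\delta z/4$.

Suppose that a fresh option is used. Then all other loads can only fall, and
each falls by at most an $f$ fraction of its value in $x$. So
$-fq_j\le\eta_j\le0$ and $\|\eta\|_1=f$. Hence $\chi\le f^2$, and
$\chi+\beta\le\delta z/2$.

\medskip\noindent{\em The scores.}
If the fresh option of $i$ is used, we modify the estimated scores. We take
$u_j=(\eta_j+\zeta'_j)/q_j$ for $q_j>0$, and we add $\rho_i\|\zeta'\|_1$ to
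$\tilde c_i$. These are still lower bounds, because $\eta\le0$ and
$\zeta'_j\le\zeta_{ij}$. Since $\eta_j\zeta'_j\le0$,
\[
\sum_{j:\,q_j>0}(q_j+\eta_j)u_j\le\sum_j(\eta_j+\zeta'_j)+\chi .
\]
The sum on the right is $\kappa$ if a license is issued, and $0$ otherwise. So
in all cases \eqref{eq:gain} gives
\[
\sum_k(\tilde c_k-c_k)\ge\delta z\sum_{a\in E}(4+d_a)-\chi+
\begin{cases}
\kappa(\rho_i-1) & \text{if $i$ obtains a license,}\\
0 & \text{if nobody does.}
\end{cases}
\]

\noindent{\em The fees.}
\begin{itemize}
\item The items lose at most $z$ units of money in total, so their fees rise
by at most $2\delta z$.

\item Agents who are never on the switched chain keep their spending. Their
fees rise by at most $\kappa\sum_jq_j|u_j|\le3\kappa z$ in total.

\item An agent who is on a switched chain but has no pair in $E$ shares that
chain with another agent. She is therefore assigned a heavy item through a
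current pair in $Z$ or $Z^*$. By $(*)$, her fee does not rise.

\item An unlicensed agent whose pair $a\in E$ is a heavy item pays at most
$\kappa d_a$ more.

\item Let $i$ be licensed, with a pair $a\in E$. All items in her new support
have $\ln v_{ij}\le\hat t_i+d_a$, and \eqref{eq:licrate} gives
$\tilde c_i/(1+\kappa)\le\hat t_i+d_a+5$. She pays at most $\kappa(d_a+2)$
more.

\item Let $i$ obtain a license through $a\in E$. Her old items are open, so
their rates are at most $t_i+L-3$. Her new fee is thus at most
$\beta+\kappa\max\{t_i+L-2,\ \rho_i\}$. Subtracting her old fee and the term
$\kappa(\rho_i-1)$ above leaves at most
\[
\beta+\kappa\max\{s_i-\rho_i+L-1,\ 1\}\le\beta+\kappa(d_a+L).
\]
\end{itemize}
Apart from $\beta$, each $a\in E$ thus costs at most
$\kappa(d_a+L)\le\delta z(d_a+1)$. The term $\chi$, together with $\beta$ if
it is paid, is at most $\delta z/2$. Altogether, $\Phi$ increases by at least
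\[
3\delta z|E|-\delta z/2-2\delta z-3\kappa z>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:virtual}]
By Lemma~\ref{lem:core} and linear programming duality, there are numbers
$\mu_i$ for the agents and $\nu_j\ge0$ for the options such that every pair
$(i,j)$ has weight at most $\mu_i+\nu_j$, with equality on the current pairs.
Moreover, $\nu_j=0$ unless $j$ is an item with $q_j=1$. Multiply the values of
agent $i$ by $e^{-\mu_i}$. The plan remains optimal, and her rates and her
window all shift by $-\mu_i$, so we may assume that $\mu_i=0$.

Set $\pi_j=q_je^{\nu_j}$ for heavy items and $\pi_j=q_j$ for light items. The
equalities give $|\ln(v_{ij}/\pi_j)|\le3\delta$ for the heavy items in the
support, and $|h_i|\le3\delta$. With Lemma~\ref{lem:first}, this proves
part 1. The inequalities for the new pairs prove parts 2 and 3.
\end{proof}

Definition~\ref{def:eq} is unaffected by this scaling, and we keep it from now
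on.

\subsection{Rounding}
\label{sec:round}

Call an item {\em sold} if $q_j>0$, and let $H=e^{6/\kappa}$.

\begin{lemma}\label{lem:round}
The sold items can be partitioned into bundles $X_1,\dots,X_n$ such that for
every agent $i$:
\begin{enumerate}
\item $X_i$ is contained in her support, and $\pi(X_i)\ge\theta/2$;
\item there is $g_i\in X_i$ with $\pi(X_i\setminus\{g_i\})\le3$;
\item if $|X_i|\ge2$, then $\pi(X_i)\le H/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the slots of \cite{ST}. Give agent $i$ the share $y_{ij}/q_j$ of each
sold item $j$. Her shares add up to at least $1$. Pour them, in decreasing
order of $\pi_j$, into consecutive slots of size $1$. This is a fractional
matching that covers all sold items and all full slots. So its support
contains an integral matching that does the same. Let $X_i$ be the set of
items matched to the slots of $i$, and let $g_i$ be the item of her first
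slot.

Agent $i$ spends at most $1$ on heavy items, so her shares of the items with
$q_j=1$ all lie in her first slot. In the later slots $\pi_j=q_j<1$. The total
virtual price $B_i$ of the shares in these slots is therefore the money that
she spends on them, and $B_i\le1+\kappa$. The virtual price of the item
matched to a slot is at least that of the contents of the next slot, and at
most that of the contents of the previous slot. Hence $\pi(X_i)\ge B_i$ and
$\pi(X_i\setminus\{g_i\})\le1+B_i\le3$.

If $i\notin K$, then $g_i$ is open and $\pi(X_i)\ge q_0\ge\theta$. If
$i\in K$, her heavy shares come first and add up to at least $1-\lambda_i$. So
the light shares in her first slot add up to at most $\lambda_i$, and she
spends at most $\lambda_i/2$ on them. Hence $B_i\ge\lambda_i/2\ge\theta/2$.

For part 3 we use Propositions \ref{prop:thick} and~\ref{prop:virtual}. If
$i\in K$, then $t_i\le3\delta+5/\kappa$. If $i\notin K$ and $|X_i|\ge2$, her
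support contains an item with $\pi_j<1$, so $s_i\le6\delta$ and
$t_i\le6\delta+4/\kappa$. In both cases
$\pi(X_i)\le e^{t_i+6\delta}+3\le H/2$.
\end{proof}

\subsection{Compressing the prices}
\label{sec:compress}

Let $C=1/\delta$. We set $p_j=P(\pi_j)$, where
\[
P(\pi)=\begin{cases}
\pi, & 0\le\pi\le C,\\
C+\frac C2\ln(\pi/C), & C\le\pi\le H,\\
P(H)+\frac C2(1-H/\pi), & \pi\ge H.
\end{cases}
\]
In the middle range, giving up a few cheap items pays only for a slight
upgrade. In the top range, the owner has no other item to give up.

The function $P$ is strictly increasing, concave, and bounded by $4C/\kappa$.
The function $\pi^{1-\delta}/P(\pi)$ decreases by a factor $(2C)^\delta$ on
$[1/2,C]$. After that it increases, since $\pi P'(\pi)\le P(\pi)/2$. Hence
\begin{equation}\label{eq:P}
\pi\Big(\frac{\sigma}{\pi}\Big)^{\delta}
\le(2C)^{\delta}\,\frac{\sigma}{P(\sigma)}\,P(\pi)
\qquad\text{for }1/2\le\pi\le\sigma .
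\end{equation}
We write $a\lesssim a'$ for $a\le e^{O(\delta L)}a'$, with an absolute implied
constant. Note that $(2C)^\delta\lesssim1$.

\begin{lemma}\label{lem:swap}
If $\emptyset\ne S\subseteq X_i$, $T\subseteq I$, and $p(T)\le p(S)$, then
$v_i(T)\lesssim v_i(S)$.
\end{lemma}

\begin{proof}
Let $\sigma=e^{6\delta}\pi(S)$. We first show that $p(S)\le P(\sigma)$. This
is clear if $|S|=1$ or $\pi(S)\le C$. Otherwise Lemma~\ref{lem:round} gives
$C<\pi(S)\le\sigma\le H$, and so $p(S)\le P(\pi(S))+3=P(\sigma)$. In
particular, $\pi_j\le\sigma$ for all $j\in T$.

Let $\bar\sigma=\max\{\sigma,1\}$ and
$r=\sigma/P(\sigma)=\bar\sigma/P(\bar\sigma)\ge1$. By
Proposition~\ref{prop:virtual}, $r\,p(S)\le\sigma\lesssim v_i(S)$. So it
suffices to prove that $v_i(T)\lesssim r\,p(S)$.

The lower end of the window of $i$ is at most $\ln\sigma$, because $S$ is a
nonempty part of her support. The upper end is at least
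$\ln\pi_{g_i}-6\delta$. It is also at least $\ln q_0-6\delta$ if $i\notin K$,
and at least $h_i-4\ge-5$ if $i\in K$, by \eqref{eq:licrate}. Since
$\pi(S)\le\pi_{g_i}+3$, the upper end is at least $\ln\bar\sigma-O(L)$.

We claim that for $1/2\le\pi\le\bar\sigma$ and $a>0$,
\begin{equation}\label{eq:claim}
\ln(a/\pi)\le13\delta+\delta\dist_i(\ln a)
\quad\Longrightarrow\quad a\lesssim rP(\pi).
\end{equation}
By \eqref{eq:P} it is enough to show that
$a\lesssim\pi(\bar\sigma/\pi)^\delta$, and we may assume that $a>\pi$. If
$\ln a$ is not above the window, then
$\dist_i(\ln a)\le\ln(\bar\sigma/\pi)$, and the bound follows. If it is above
the window, then $\dist_i(\ln a)\le\ln(a/\pi)+O(L)$, and so $a\lesssim\pi$.
This proves the claim.

Apply \eqref{eq:claim} to parts 2 and 3 of Proposition~\ref{prop:virtual},
taking $\pi=1$ in the second case. We obtain $v_{ij}\lesssim rp_j$ for every
heavy $j\in T$, and $e^{\rho_i}\lesssim r$. A light item has $p_j=q_j$, so
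\eqref{eq:rho} gives
\begin{equation}\label{eq:light}
v_{ij}\le e^{\rho_i}(p_j+\zeta_{ij}).
\end{equation}

If $i\notin K$, summing over $T$ gives $v_i(T)\lesssim r(p(T)+2f)$. Her items
are open, so $p(S)\ge q_0=f/\delta$. Hence $v_i(T)\lesssim r\,p(S)$.

If $i\in K$, it remains to show that $v_{ij}\lesssim p_j$ for every light $j$.
When $\ln v_{ij}\le\hat t_i$, Lemma~\ref{lem:first} gives
$\ell_{ij}\le h_i+3\delta\le6\delta$. Otherwise $v_{ij}\ge e^{-5}$. Her window
contains $(-\infty,-5]$, so part 3 of Proposition~\ref{prop:virtual} gives
$\rho_i\le16\delta$. By \eqref{eq:light},
$v_{ij}\le e^{16\delta}(p_j+2f)\le e^{16\delta}p_j+\delta v_{ij}$, as needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduce}, the assumptions of this section lose no generality.
Take $\delta=c\,\eps/\ln(2/\eps)$, with an absolute constant $c$ so small that
the factor in Lemma~\ref{lem:swap} is at most $1+\eps$.

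The unsold items still have price zero and no owner. Give each such item $j$
to an agent with the largest $v_{ij}$, and change its price to
$\xi\max_iv_{ij}$. Call the new prices $p'$ and the new bundles $X'_i$. Choose
$\xi>0$ so that the total new price of the unsold items is less than $1$, and
less than every positive difference $p(T)-p(S)$ between two sets of items. Set
$b_i=p'(X'_i)$.

Let $Y$ be affordable for $i$, and put $S=X'_i\setminus Y$ and
$T=Y\setminus X'_i$. Then $p'(T)\le p'(S)$, and so $p(T)\le p(S)$ by the
choice of $\xi$. If $S$ contains a sold item, apply Lemma~\ref{lem:swap} to
$S\cap X_i$ and $T$ to get $v_i(T)\le(1+\eps)v_i(S)$. Otherwise $p(T)=0$, so
both sets consist of unsold items, and
$v_i(T)\le p'(T)/\xi\le p'(S)/\xi=v_i(S)$. Thus $(X',p',b)$ is an
$\eps$-equilibrium.

By Lemma~\ref{lem:round}, $\theta/2\le b_i\le4C/\kappa+4$. Since
$\theta=\Theta(\delta^3)$ and $\kappa=\Theta(\delta^5/L)$, the diversity is
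\[
O(L\delta^{-9})=O\big(\eps^{-9}\ln^{10}(2/\eps)\big)=O(\eps^{-10}).
\qedhere
\]
\end{proof}

\section{Consequences and Limits}
\label{sec:more}

\subsection{Exact equilibria}

Theorem~\ref{thm:main} says that every additive market is close to one that
has an exact equilibrium of bounded diversity.

\begin{corollary}
For all additive valuations $v$ and every $\eps\in(0,1]$, there are additive
valuations $v'$ with $v_{ij}\le v'_{ij}\le(1+\eps)v_{ij}$ that have a
competitive equilibrium of diversity $O(\eps^{-10})$. If all values are
positive, its allocation can be taken to be Pareto optimal for $v'$.
\end{corollary}

\begin{proof}
Take an $(\eps/2)$-equilibrium $(X,p,b)$, and multiply $v_{ij}$ by $1+\eps$
for $j\in X_i$. Then $X_i$ is a best affordable bundle for $v'_i$. If all
values are positive, it is the only one. In an allocation that Pareto
dominates $X$, every bundle that differs from $X_i$ would then cost more than
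$b_i\ge p(X_i)$. This is impossible, as the total price of the items is fixed.
\end{proof}

No perturbation is needed when each agent distributes a bounded number of
points among the items.

\begin{corollary}
If the values are nonnegative integers and $v_i(I)\le V$ for all $i$, where
$V\ge1$, then there is a competitive equilibrium of diversity $O(V^{10})$.
\end{corollary}

\begin{proof}
Take $\eps=1/(V+1)$. Then $v_i(T)\le(1+\eps)v_i(S)$ implies
$v_i(T)<v_i(S)+1$, and hence $v_i(T)\le v_i(S)$.
\end{proof}

\subsection{Subadditive valuations}

The standard example of rows and columns shows that some assumption on the
valuations is needed.

\begin{proposition}
For every $k\ge2$ there is a market with $k^2$ items and two monotone
subadditive agents with the following property. If all items are allocated,
and each agent has an affordable bundle worth more than half of her best
affordable bundle, then the diversity exceeds $k-1$.
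\end{proposition}

\begin{proof}
Arrange the items in a $k\times k$ grid. Agent $1$ values a nonempty bundle at
$2$ if it contains a row, and at $1$ otherwise. Agent $2$ does the same with
columns. Every row meets every column, so one agent, say agent $2$, has value
at most $1$. She cannot afford any column. Hence $kb_2<p(I)\le b_1+b_2$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

We have shown that, for additive valuations and any fixed tolerance $\eps>0$,
a market for indivisible items can be cleared exactly with budgets whose ratio
does not depend on the market.

The main open problem is the case $\eps=0$. Is there an absolute constant $R$
such that every additive market has a competitive equilibrium of diversity at
most $R$? In a fixed market, every $\eps$-equilibrium is exact once $\eps$ is
small enough. So this is the same as asking whether the dependence on $\eps$
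can be removed from Theorem~\ref{thm:main}. Our proof uses the tolerance in an
essential way, since in the middle range of $P$ an agent may be able to trade
her cheap items for a slightly better expensive one. We have not tried to
optimize the exponent $10$.

A second problem is computation. The fees make our potential discontinuous and
non-concave. We do not know how to find an $\eps$-equilibrium of bounded
diversity in polynomial time for every fixed $\eps$.

Finally, it would be interesting to know which valuations between additive and
subadditive admit such a theorem. Gross substitutes are a natural candidate,
as they have exchange properties similar to those of the matchings in our
proof.

\end{document}
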